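# A SHORT PROOF OF THE OPTIMALITY OF MIXTURE IMPORTANCE SAMPLING FOR BOUNDARY CROSSING PROBABILITIES

Claude

*Autonomous unpublished manuscript*

Chan and Lai [*Ann. Appl. Probab.* **17** (2007) 440–473] showed that a mixture of exponential tilts estimates nonlinear boundary crossing probabilities with bounded relative error, for both i.i.d. and Markov increments. Their proof rests on sharp asymptotics for these probabilities. We give a short proof that compares the probability directly with the normalizing constant of the mixture. Two of the printed hypotheses must be imposed on larger sets, and we show by examples that the theorems are false otherwise.

**1. Introduction.** When an event $A$ is too rare to be seen in a simulation, one can sample from another measure $Q$ and average $L\mathbf 1_A$, where $L=dP/dQ$. The number of runs needed for a given relative accuracy is governed by the ratio of

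$$E_Q(L^2\mathbf 1_A)=E(L\mathbf 1_A)\tag{1.1}$$

to $P(A)^2$. The sampler is called *asymptotically optimal* if this ratio stays bounded as $P(A)\to0$.

Let $S_n=\xi_1+\cdots+\xi_n$ be a random walk in $\mathbf R^d$ with mean increment $\mu_0$, and suppose that $\psi(\theta)=\log Ee^{\theta'\xi_1}$ is finite on a neighborhood of $0$. Write $\Theta=\{\psi<\infty\}$ and let $\Lambda$ be the closure of the range of $\nabla\psi$. As in [4], we take $\nabla\psi$ to be a diffeomorphism between the interiors $\Theta^o$ and $\Lambda^o$, with inverse $\mu\mapsto\theta_\mu$. Put

$$\phi(s)=\sup_\theta\{\theta's-\psi(\theta)\},\qquad \phi_\mu(s)=\theta_\mu's-\psi(\theta_\mu),\qquad Y_n=Y_n(\mu)=\theta_\mu'S_n-n\psi(\theta_\mu).$$

Thus $\phi_\mu\le\phi$ is the tangent plane of $\phi$ at $\mu$, and $e^{Y_n}=e^{n\phi_\mu(S_n/n)}$ is the density of the tilted measure $P_\mu$, under which the increments have mean $\mu$. For $g:\Lambda\to\mathbf R$, extended measurably in any way outside $\Lambda$, we consider

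$$T=\inf\{n\ge n_0:ng(S_n/n)\ge c\},\qquad A=\{T\le n_1\},\qquad p_c=P(A).\tag{1.2}$$

Siegmund [11] treated linear boundaries with a single tilt. Glasserman and Wang [6] showed that a single tilt can fail badly for other events, and finite mixtures have been studied by Sadowsky and Bucklew [10] and by Song and Fellouris [12]. For (1.2), Chan and Lai [4] constructed a continuous mixture and established its asymptotic optimality in their Theorem 1 (i.i.d. increments) and Theorem 5 (Markov random walks). Their later method [5] aims at the weaker property of logarithmic efficiency. The proofs in [4], which are the only ones we know, take the order of $p_c$ from [2, 3], where it is derived by saddlepoint approximations and integration over tubes. The Markov case also uses a modified likelihood ratio martingale, Blackwell's theorem, a discretization and a truncation argument.

We use none of these tools, and we do not separate lattice from nonlattice walks. On a suitable ball of radius of order $c^{-1/2}$, crossing a *linear* boundary forces the nonlinear crossing. The inequalities of Kolmogorov and Lorden [7] bound the probability of this from below, and integration over the position of the ball bounds $p_c$ from below. The same balls bound $L$ from above, as the half-balls do in the proof of (2.10) in [4]. Integration over locations plays a related role in the work of Adler, Blanchet and Liu [1] on Gaussian fields.

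Section 2 treats i.i.d. increments. Section 3 treats Markov random walks, for which one further inequality suffices. Section 4 shows that neither theorem of [4] is true exactly as printed. The nondegeneracy condition must hold wherever the mixture concentrates, and in the Markov case the moment condition must also hold on a shell of the rate function. We prove the theorems with these corrections.

**2. Asymptotic optimality of the mixture for random walks with independent increments.** Throughout, $c$ is large, and $C$ and $\kappa$ are positive constants that may change from line to line. They do not depend on $c$ or on the points $s,\mu$ and times $n$ under discussion.

2.1. *Conditions and main result.* Dividing $g$ and $c$ by a constant changes neither $T$ nor the sampler of [4], so we normalize the supremum $r$ of $g/\phi$ in [4] to be $1$. Let $\rho=\phi-g$, $f=\phi/g$ and

$$\Lambda^*=\{\mu:\ a^{-1}-\varepsilon_0<g(\mu)<\delta^{-1}+\varepsilon_0,\ \phi(\mu)\le\delta^{-1}+\varepsilon_1\},$$

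with constants as in the following conditions.

(A1) $0<\delta<a<\infty$, $0<\varepsilon_0<a^{-1}$, $n_0\sim\delta c$, $n_1\sim ac$, and $g\le\phi$ wherever $a^{-1}-\varepsilon_0<g<\delta^{-1}+\varepsilon_0$.

(A2) $M_0=\{\mu:a^{-1}<g(\mu)=\phi(\mu)<\delta^{-1}\}$ is a nonempty $C^1$ submanifold of dimension $q\le d$.

(A3) $\varepsilon_1>0$, $\liminf_{\mu\to\partial\Lambda}\phi(\mu)>\delta^{-1}+\varepsilon_1$, and $\phi>\delta^{-1}+\varepsilon_1$ wherever $g\ge\delta^{-1}+\varepsilon_0$.

(A4) $g$ is $C^2$ on $\Lambda^o$.

(A5) Each zero of $\rho$ in the closure of $\Lambda^*$ is a local minimum at which $\nabla^2\rho$ has rank at least $d-q$.

Conditions (A1), (A2) and (A4) follow from their namesakes in [4]. In (A3) we take $\varepsilon_1$ small and include the level $g=\delta^{-1}+\varepsilon_0$, as the proof in [4] does tacitly. On $M_0$, our (A5) follows from the printed (A1) and (A5). The correction is that we require it at the remaining zeros too; see Remark 1.

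Define

$$u_c(\mu)=g(\mu)^{-d/2}e^{-cf(\mu)}\mathbf 1_{\{\mu\in\Lambda^*\}}+\delta^{d/2}e^{-n_0\phi(\mu)}\mathbf 1_{\{\phi(\mu)>\delta^{-1}+\varepsilon_1/2\}},\qquad I_c=\int_{\Lambda^o}u_c(\mu)\,d\mu.\tag{2.1}$$

The sampler of [4] is $Q=I_c^{-1}\int P_\mu u_c(\mu)\,d\mu$, run until time $T\wedge n_1$. On $A$,

$$1/L=I_c^{-1}\int e^{Y_T(\mu)}u_c(\mu)\,d\mu.\tag{2.2}$$

THEOREM 1. *Under* (A1)–(A5), $E_Q(L^2\mathbf 1_A)=O(p_c^2)$ *as $c\to\infty$. Moreover, $p_c$ is of exact order $c^{q/2}e^{-c}$.*

PROOF. Lemma 2 below and (2.2) give $L\le Cc^{d/2}I_c$ on $A$. Lemmas 3 and 4 give

$$c^{d/2}I_c\le Cc^{q/2}e^{-c}\le C'p_c.\tag{2.3}$$

Hence $E_Q(L^2\mathbf 1_A)=E(L\mathbf 1_A)\le Cp_c^2$. Also $p_c=E_Q(L\mathbf 1_A)\le Cc^{q/2}e^{-c}$. □

2.2. *Bounds on the likelihood ratio and the crossing probability.* Since $\psi$ is finite near $0$, we have $\phi(s)\ge\kappa\|s\|-C$. By (A3) and convexity, $K=\{\phi\le\delta^{-1}+\varepsilon_1\}$ is therefore a compact convex subset of $\Lambda^o$. Taylor's theorem gives

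$$\phi_\mu(s)\ge\phi(s)-C\|s-\mu\|^2\qquad(s,\mu\in K).\tag{2.4}$$

We use three open subsets of $K$:

$$\begin{aligned}U&=\{a^{-1}-\varepsilon_0<g<\delta^{-1}+\varepsilon_0,\ \phi<\delta^{-1}+\varepsilon_1\}\subset\Lambda^*,\\ U_0&=U\cap\{a^{-1}<g<\delta^{-1}\},\\ V&=\{\delta^{-1}+\varepsilon_1/2<\phi<\delta^{-1}+\varepsilon_1\}.\end{aligned}$$

LEMMA 1. *Let $v$ be $C^2$ on an open set containing a compact set $J$, and fix $R>0$. Every $s\in J$ belongs to a closed ball $B$ of radius $Rc^{-1/2}$ on which $v\le v(s)+C/c$. For large $c$, all these balls lie in one compact subset of the open set.*

PROOF. Take the center $s-Rc^{-1/2}e$, where $e$ is a unit vector with $\nabla v(s)=\|\nabla v(s)\|e$. Then $\nabla v(s)'(\mu-s)\le0$ for $\mu\in B$, and Taylor's theorem applies. □

LEMMA 2. *There are a compact set $K_0\subset U\cup V$ and $\kappa_0>0$ with the following property. If $n_0\le n\le n_1$ and $ng(s)\ge c$, then $e^{n\phi_\mu(s)}u_c(\mu)\ge\kappa_0$ for all $\mu$ in some ball $B\subset K_0$ of radius $c^{-1/2}$.*

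PROOF. Let $b=\delta^{-1}+3\varepsilon_1/4$. If $\phi(s)\le b$, then $s$ lies in $\{\phi\le b,\ g\ge a^{-1}-\varepsilon_0/2\}$, which is a compact subset of $U$ by (A3). Take $B$ from Lemma 1 with $v=f$. For $\mu\in B$, (2.4) gives

$$n\phi_\mu(s)\ge n\phi(s)-C\ge cf(s)-C\ge cf(\mu)-C'.$$

The first term of $u_c$ yields the claim.

If $\phi(s)>b$, let $s^*$ be the point of the segment $[\mu_0,s]$ with $\phi(s^*)=b$. Take $B\subset V$ from Lemma 1 at $s^*$ with $v=\phi$. By convexity $\theta_{s^*}'(s^*-\mu_0)\ge b$, so $\theta_\mu'(s^*-\mu_0)>0$ for $\mu\in B$. Since $s-s^*$ is a positive multiple of $s^*-\mu_0$,

$$\phi_\mu(s)\ge\phi_\mu(s^*)\ge b-C/c\ge\phi(\mu)-C'/c.$$

Thus $n\phi_\mu(s)\ge n_0\phi(\mu)-C$, and the second term of $u_c$ yields the claim. □

The next lemma replaces the asymptotic formulas of [2]. It uses *Lorden's inequality* [7]: if a real random walk started at $0$ has i.i.d. steps distributed as $Z$, with $EZ>0$, then its expected excess on first exceeding any level $y\ge0$ is at most $E(Z^+)^2/EZ$.

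LEMMA 3. *For each compact $J\subset U_0$, we have $p_c\ge\kappa c^{d/2}\int_Je^{-cf(s)}\,ds$.*

PROOF. Fix a large $R$, to be specified below. For $s\in J$, take $B\subset U_0$ from Lemma 1 with $v=f$, and let $\mu$ be its center. Put $y=c\max_Bf$, so that $y\le cf(s)+C$. Define

$$\sigma=\inf\{n:Y_n(\mu)>y\},\qquad H=\{n_0\le\sigma\le n_1,\ S_{n_0}/n_0\in B,\ S_\sigma/\sigma\in B\}.$$

On $H$,

$$\sigma g(S_\sigma/\sigma)=\frac{\sigma\phi(S_\sigma/\sigma)}{f(S_\sigma/\sigma)}\ge\frac{Y_\sigma}{\max_Bf}>c.$$

Therefore

$$H\subset A\cap\{\|S_{n_0}/n_0-s\|\le2Rc^{-1/2}\}.\tag{2.5}$$

Let $G=\{\max_{n\le n_1}\|S_n-n\mu\|\le n_0Rc^{-1/2}\}$. By Kolmogorov's inequality,

$$P_\mu(G^c)\le\frac{cn_1}{n_0^2R^2}\max_{x\in K}\operatorname{tr}\nabla^2\psi(\theta_x),$$

and we choose $R$ so that this is at most $1/4$ for large $c$. On $G$ we have $S_n/n\in B$ for $n_0\le n\le n_1$, and $Y_n=n\phi(\mu)+O(\sqrt c)$ for $n\le n_1$. Also $y=c\phi(\mu)/g(\mu)+O(\sqrt c)$, where $\phi(\mu)>a^{-1}$ and $1/g(\mu)$ stays in a compact subinterval of $(\delta,a)$. Hence on $G$ we have $Y_n<y$ for $n\le n_0$ and $Y_{n_1}>y$. This shows that $G\subset H$.

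Lorden's inequality gives $E_\mu(Y_\sigma-y)\le E_\mu Y_1^2/\phi(\mu)\le C$, so $P_\mu\{Y_\sigma>y+4C\}\le1/4$. Since $H$ is determined by the path up to time $\sigma$,

$$P(H)=E_\mu(e^{-Y_\sigma}\mathbf 1_H)\ge\tfrac12e^{-y-4C}\ge\kappa e^{-cf(s)}.$$

By (2.5) and Fubini's theorem,

$$\kappa\int_Je^{-cf(s)}ds\le\int_{\mathbf R^d}P\bigl(A\cap\{\|S_{n_0}/n_0-s\|\le2Rc^{-1/2}\}\bigr)\,ds=Cc^{-d/2}p_c.\qquad\square$$

Conditions (A2) and (A5) are needed only for the following calculus estimate.

LEMMA 4. *There is a compact $J\subset U_0$ such that $I_c\le Cc^{(q-d)/2}e^{-c}\le C'\int_Je^{-cf}$.*

PROOF. Let $J\subset U_0$ be a closed ball centered at a point of $M_0$. After a rotation, $M_0$ contains near that point a graph $\{(x(w),w)\}$ over a ball of $\mathbf R^q$. On $M_0$ we have $f=1$ and $\nabla f=0$, because $f\ge1$ on $U$. Hence $f\le1+C/c$ at the points $(x,w)$ with $\|x-x(w)\|\le c^{-1/2}$. These fill a volume at least $\kappa c^{(q-d)/2}$ in $J$, which proves the second inequality.

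The second term of $u_c$ has integral at most

$$Ce^{-(n_0-1)(\delta^{-1}+\varepsilon_1/2)}\int e^{-\phi}=O(e^{-c(1+\delta\varepsilon_1/3)}).$$

The first term is at most $Ce^{-c}e^{-\kappa c\rho}$ on $\Lambda^*$. By compactness, it suffices to show that each point of the closure of $\Lambda^*$ has a neighborhood over which $\int e^{-\kappa c\rho}=O(c^{(q-d)/2})$.

This is clear where $\rho>0$. At a zero, (A5) provides orthonormal coordinates $(x,w)\in\mathbf R^{d-q}\times\mathbf R^q$ and a product of closed balls on which $\rho\ge0$ and $\nabla_x^2\rho\ge2\lambda I$, for some $\lambda>0$. If $x_w$ minimizes $\rho(\cdot,w)$ over the first ball, then $\rho(x,w)\ge\lambda\|x-x_w\|^2$. Integrating first in $x$ gives the bound. □

REMARK 1. Under (A1), (A3) and (A4) alone, Lemmas 2 and 3 give

$$E_Q(L^2\mathbf 1_A)\le Cp_c^2\,I_c\Big/\int_Je^{-cf}$$

for every compact $J\subset U_0$ of positive volume. Condition (A5) serves only to prove $\int_{\Lambda^*}e^{-cf}=O(c^{(q-d)/2}e^{-c})$, which is asserted in (2.7) of [4]. Our proof therefore covers every case in which that assertion is true.

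Often the correction just means that $\varepsilon_0$ and $\varepsilon_1$ are small. Suppose that every zero of $\rho$ with $g=a^{-1}$ or $g=\delta^{-1}$ is a limit of points of $M_0$. The printed (A5) is uniform on $M_0$, so the rank bound extends by continuity to a neighborhood of the closure of $M_0$. By compactness, our (A5) then holds after $\varepsilon_0$ and $\varepsilon_1$ are decreased.

**3. An occupation inequality and extension of Theorem 1 to Markov random walks.** Let $(X_n,S_n)$ be a Markov additive process with $S_0=0$ and $X_0=x_0$. Suppose that $X_n$ is irreducible and aperiodic, and that its kernel satisfies $P(x,dx'\times ds)\ge h(x,ds)\nu(dx')$, where $\nu$ is a probability measure and $h(x,\cdot)\ne0$ on a set of positive irreducibility measure.

We recall the construction of Ney and Nummelin [8, 9], which is needed to define the sampler. Splitting the kernel produces regeneration times $\tau=t_1<t_2<\cdots$. Each $X_{t_j}$ has law $\nu$ and is independent of $(t_j,S_{t_j})$ and of the earlier history. As in [4], assume that

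$$\Omega=\{(\theta,\zeta):E_\nu e^{\theta'S_\tau-\tau\zeta}<\infty\}$$

is an open neighborhood of $0$, and that $x_0$ belongs to the full set of states $x$ for which $E_xe^{\theta'S_\tau-\tau\zeta}<\infty$ throughout $\Omega$. On the projection $\Theta$ of $\Omega$, the equation $E_\nu e^{\theta'S_\tau-\tau\psi(\theta)}=1$ defines an analytic, strictly convex function $\psi$. Define $\Lambda,\theta_\mu,\phi$ and $Y_n$ from this $\psi$ as before, with $\mu_0=\nabla\psi(0)$, and put $r_\mu(x)=E_xe^{Y_\tau}$. The tilted process $P_\mu$ has density $e^{Y_n}r_\mu(X_n)/r_\mu(x_0)$ up to time $n$. The mixture $Q$ with weights (2.1) thus satisfies, on $A$,

$$1/L=I_c^{-1}\int e^{Y_T(\mu)}\frac{r_\mu(X_T)}{r_\mu(x_0)}u_c(\mu)\,d\mu.\tag{3.1}$$

Write $z_\mu=(\theta_\mu,\psi(\theta_\mu))\in\Omega$. Moment generating functions are smooth on open sets where they are finite, so $r_\mu(x_0)$ is bounded on $K$. Differentiating the equation for $\psi$ gives

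$$E_\nu[(S_\tau-\tau\mu)e^{Y_\tau}]=0,\qquad E_\nu[Y_\tau e^{Y_\tau}]=\phi(\mu)E_\nu[\tau e^{Y_\tau}]\ge\phi(\mu).\tag{3.2}$$

3.1. *An occupation inequality.* The new difficulty is that $r_\mu(X_T)$ may be small. Let $\ell_\omega(\theta,\zeta)=E_\omega\sum_{n<\tau}e^{\theta'S_n-n\zeta}$, and consider the moment condition of [4]:

(M) $-2z_\mu\in\Omega$ and $\ell_{x_0}(4z_\mu)+\ell_\nu(4z_\mu)<\infty$.

The following lemma takes the place of Theorems 3 and 4 of [4]. We retain from that paper the decomposition into blocks and the bound on $1/r_\mu$. A geometric series replaces the renewal theorem, and summing over all times removes the stopping time.

LEMMA 5. *Suppose that* (M) *holds on $U\cup V$, and let $K_0\subset U\cup V$ be compact. For $\mu\in K_0$ and all real $y$,*

$$\sum_{n\ge0}E\bigl[\mathbf 1_{\{Y_n\ge y\}}/r_\mu(X_n)\bigr]\le Ce^{-y}.$$

PROOF. Since $\phi(\mu)>0$, (3.2) shows that $Y_\tau$ is not a.s. zero under $P_\nu$. Hence $\gamma=E_\nu e^{Y_\tau/2}<1$ by Jensen's inequality. As $z_\mu/2\in\Omega$, $\gamma$ is continuous in $\mu$, so it is bounded away from $1$ on $K_0$.

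Put $W_j=Y_{t_j}$ and let $k$ be the first $j\ge1$ with $W_j\ge y$. Given the walk $W$ up to $k$, the probability that $W_{k+i}\ge y$ is at most $\gamma^ie^{(W_k-y)/2}\le\gamma^ie^{W_k-y}$. Since $e^{W_j}$ is a martingale with mean $r_\mu(x_0)$,

$$N(y):=\sum_{j\ge1}P\{W_j\ge y\}\le\frac{r_\mu(x_0)}{1-\gamma}e^{-y}\le Ce^{-y}.$$

Splitting the sum in the lemma at the regeneration times, we find that it equals

$$E_{x_0}\sum_{n<\tau}\frac{\mathbf 1_{\{Y_n\ge y\}}}{r_\mu(X_n)}+E_\nu\sum_{n<\tau}\frac{N(y-Y_n)}{r_\mu(X_n)}\le Ce^{-y}\sum_{\omega\in\{x_0,\nu\}}E_\omega\sum_{n<\tau}\frac{e^{Y_n}}{r_\mu(X_n)}.$$

By Jensen's inequality, $1/r_\mu(x)\le E_xe^{-Y_\tau}$. By the Markov property, the last expectation is therefore at most $E_\omega\sum_{n<\tau}e^{2Y_n-Y_\tau}$. It remains to bound this near each $\mu\in U\cup V$.

Since $\Omega$ is open, we can choose $\alpha'>2$ with $-\alpha'z_\mu\in\Omega$. Define $\alpha\in(2,4)$ by $2/\alpha+1/\alpha'=1$. Then $e^{2Y_n-Y_\tau}\le e^{\alpha Y_n}+e^{-\alpha'Y_\tau}$, so

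$$E_\omega\sum_{n<\tau}e^{2Y_n-Y_\tau}\le\ell_\omega(\alpha z_\mu)+E_\omega(\tau e^{-\alpha'Y_\tau}).$$

The second term is finite and continuous near $\mu$. The function $\ell_\omega$ is convex and finite at $0$, so by (M) it is finite on $\{tz_{x}:0<t<4,\ x\in U\cup V\}$. This set is open, because the Jacobian of $(t,\theta)\mapsto t(\theta,\psi(\theta))$ at $(t,\theta_x)$ is $\pm t^d\phi(x)\ne0$. Hence $\ell_\omega$ is continuous at $\alpha z_\mu$, and the first term is also bounded near $\mu$. □

3.2. *Asymptotic optimality in the Markov case.* The proof of the next theorem is given in the Appendix.

THEOREM 2. *Assume* (A1)–(A5), *and suppose that* (M) *holds for all $\mu\in\Lambda^*\cup V$. Then the likelihood ratio* (3.1) *satisfies $E_Q(L^2\mathbf 1_A)=O(p_c^2)$.*

REMARK 2. Theorem 5 of [4] assumes (M) on $\Lambda^*$ and also requires $4z_\mu\in\Omega$, which we do not need. If $V\subset\Lambda^*$, as for $g=\phi$, our moment hypothesis adds nothing to theirs. In general $V$ is used only for crossings with $\phi(S_T/T)>\delta^{-1}+3\varepsilon_1/4$. Example 2 shows that such crossings can destroy the conclusion when (M) fails on $V$.

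**4. Examples.** The following examples show that the two corrections cannot be omitted. Both have $d=1$ and $q=0$.

EXAMPLE 1. Let the $\xi_i$ be standard normal, so that $\phi(\mu)=\mu^2/2$. Take

$$g(\mu)=\phi(\mu)-(\mu-1)^4(\mu-2)^2,\qquad a=1,\quad\delta=\tfrac13,\quad\varepsilon_0=\tfrac34,\quad\varepsilon_1=\tfrac12.$$

The zeros of $\rho$ are $1$ and $2$, with $M_0=\{2\}$ and $\rho''(2)=2$. All of the conditions (A1)–(A5) printed in [4] hold.

The degenerate zero $1$ lies in $\Lambda^*$. It contributes order $c^{-1/4}e^{-c}$ to $I_c$, whereas the complement of $[0.9,1.1]$ contributes $O(c^{-1/2}e^{-c})$. Since $g\le\phi$, a crossing requires $|S_n/n|\ge1.4$ for some $n\in[n_0,n_1]$. By Kolmogorov's inequality, $P_\mu(A)=O(1/c)$ uniformly for $\mu\in[0.9,1.1]$. Thus $Q(A)=O(c^{-1/4})$, and the Cauchy–Schwarz inequality gives

$$E_Q(L^2\mathbf 1_A)\ge p_c^2/Q(A)\ge\kappa c^{1/4}p_c^2.$$

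EXAMPLE 2. Let $X_0=0$, let $X_1+1,X_2+1,\dots$ be independent standard exponential variables, and put $\xi_n=X_{n-1}$. Then $\tau\equiv1$, $\ell_\omega\equiv1$, $\Omega=\{(\theta,\zeta):\theta<1\}$ and $\psi\ge0$. Moreover,

$$\phi(\mu)=\mu-\log(1+\mu),\qquad\theta_\mu=\mu/(1+\mu),\qquad r_\mu(x)=e^{\theta_\mu x-\psi(\theta_\mu)}.$$

Take $\delta=1/8$, $a=100$, $\varepsilon_0=1/200$ and $\varepsilon_1=1/4$. Choose a smooth $g$ with $0\le g\le\phi$ that vanishes outside two regions. On $(0.1,0.3)$ it is a bump that touches $\phi$ only at $0.2$, with $\rho''(0.2)>0$. On $\{\mu<0,\ \phi(\mu)>8.5\}$ it is at most $8.5$, with equality where $\phi\ge9$.

Both versions of (A1)–(A5) hold. Since $\Lambda^*\subset(0.1,0.3)$, we have $4\theta_\mu<1$ on $\Lambda^*$, so the printed moment conditions hold too. Chernoff's bound gives $p_c\le2n_1e^{-c}$.

By Cramér's theorem, the event $\{S_{n_0}<0,\ \phi(S_{n_0}/n_0)\ge9\}$ has probability $e^{-9n_0+o(c)}$, and on it $T=n_0$. The variable $X_{n_0}$ is independent of $S_{n_0}\ge-n_0$. So, given this event, $0\le S_T+X_T\le1$ with probability at least $\kappa e^{-n_0}$. In that case, for every $\mu$,

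$$e^{Y_T}r_\mu(X_T)/r_\mu(0)=e^{\theta_\mu(S_T+X_T)-T\psi(\theta_\mu)}\le e,$$

and hence $L\ge1/e$. By (1.1), $E_Q(L^2\mathbf 1_A)\ge e^{-10n_0+o(c)}=e^{-5c/4+o(c)}$, which is exponentially larger than $p_c^2$.

## APPENDIX

PROOF OF THEOREM 2. Lemmas 1, 2 and 4 concern only $\psi$ and $g$, so they remain valid. On $A$, let $B$ be the ball given by Lemma 2 for $n=T$ and $s=S_T/T$. By (3.1), $1/L\ge\kappa I_c^{-1}\int_Br_\mu(X_T)\,d\mu$. The Cauchy–Schwarz inequality then gives

$$L\le Cc^dI_c\int_B\frac{d\mu}{r_\mu(X_T)}\le Cc^dI_c\int_{K_0}\sum_{n\ge0}\frac{\mathbf 1\{Y_n(\mu)\ge\log(\kappa_0/u_c(\mu))\}}{r_\mu(X_n)}\,d\mu.$$

Taking expectations and applying Lemma 5, we obtain

$$E(L\mathbf 1_A)\le Cc^dI_c\int_{K_0}u_c(\mu)\,d\mu\le C(c^{d/2}I_c)^2.$$

By (1.1), it now suffices to prove (2.3). For this we check Lemma 3, observing the walk only at regeneration times.

Choose $D$ such that $t_1+\|S_{t_1}\|\le D$ with positive probability, and condition on a value of $(t_1,S_{t_1})$ in this set. The later increments of $(t_j,S_{t_j})$ are i.i.d. copies of $(\tau,S_\tau)$ under $P_\nu$. Take $s,B,\mu$ and $y$ as in Lemma 3, and let $\widetilde P$ tilt each of these increments by $e^{Y_\tau}$. Their second moments under $\widetilde P$ are bounded uniformly over $\mu\in K$, since $z_\mu$ stays in a compact subset of $\Omega$. By (3.2), $S_{t_j}-t_j\mu$ is a $\widetilde P$-martingale and $Y_{t_j}$ has drift at least $\phi(\mu)$.

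Let $\sigma$ be the first regeneration time at which $Y>y$, and let $m$ be the first regeneration time not less than $n_0$. Put

$$\begin{aligned}H&=\{n_0\le\sigma\le n_1,\ S_m/m\in B,\ S_\sigma/\sigma\in B\},\\ G&=\Bigl\{\max_{j\le n_1}\|S_{t_j}-t_j\mu\|\le n_0Rc^{-1/2},\ \max_{j\le n_1}(t_{j+1}-t_j)\le c^{2/3}\Bigr\}.\end{aligned}$$

As before, $H\subset A\cap\{\|S_m/m-s\|\le2Rc^{-1/2}\}$. Since $m\le\sigma$ on $H$, this event is determined by the blocks up to $\sigma$. The first requirement in $G$ fails with $\widetilde P$-probability at most $C/R^2$ by Kolmogorov's inequality, and the second with probability $O(c^{-1/3})$ by Markov's inequality. Thus $\widetilde P(G)\ge3/4$ for a suitable fixed $R$.

Because $t_j\ge j$, the event $G$ controls every regeneration time up to $n_1$, and it guarantees one in $[n_1-c^{2/3},n_1]$. The comparison of $Y_n=n\phi(\mu)+O(\sqrt c)$ with $y$ made in Lemma 3 therefore gives $G\subset H$. Apply Lorden's inequality to the walk $Y_{t_j}-Y_{t_1}$, noting that $Y_{t_1}$ is bounded. It gives $\widetilde E(Y_\sigma-y)\le C$, and so

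$$P(H\mid t_1,S_{t_1})=\widetilde E(e^{Y_{t_1}-Y_\sigma}\mathbf 1_H)\ge\kappa e^{-cf(s)}.$$

Remove the conditioning and integrate over $s\in J$. Since $S_m/m$ does not depend on $s$, Fubini's theorem yields $p_c\ge\kappa c^{d/2}\int_Je^{-cf}$. With Lemma 4, this proves (2.3). □
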